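\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,algorithm,algcompatible}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ahat}{\widehat A}
\newcommand{\Astar}{A_\star}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

\title{Active Learning for Nonlinear System Identification\\ at an Exponential Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

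\begin{document}
\maketitle

\begin{abstract}
Finite-sample guarantees for the active identification of nonlinear systems typically assume that the state is measured exactly, and they give an error of order $T^{-1/2}$ after $T$ steps. We study systems that are linear in known features and are observed through a noisy, partial sensor. We show that instability can be used to make the sensor noise almost irrelevant, on a single trajectory with bounded states and inputs. Under adversarial sensor noise of small constant size, our method estimates all parameters with an error of the order of the process noise plus $e^{-cT}$. Among smooth controllable systems with a stable rest state, we determine exactly which ones admit this guarantee. For random sensor noise of any size we prove a gap theorem. In the absence of process noise, a nondegenerate system is identified to accuracy $\eps$ in about $\log^2(1/\eps)$ steps if it has an unstable periodic trajectory, and requires order $\eps^{-1/2}$ steps or more if it has none. The results apply to a pendulum with a noisy angle sensor and to recurrent networks observed through one noisy neuron.
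\end{abstract}

\section{Introduction}

Mania, Jordan, and Recht \cite{mania} showed that a nonlinear system which is linear in known features can be identified from one trajectory by alternating planning, tracking, and estimation. Their error decays at the parametric rate $T^{-1/2}$. Their method needs exact state measurements, and they asked what can be done with partial observations and with systems that are not fully actuated. Later work on this model has kept both the exact measurements and the parametric rate \cite{musavi,sukhija,wagenmaker}.

In many experiments the dynamics are nearly deterministic and most of the noise comes from the sensor. We therefore study the model
\begin{align}
\label{eq:system}
x_{t+1}=\Astar\phi(x_t,u_t)+w_t,\qquad y_t=Cx_t+v_t .
\end{align}
The feature map $\phi$ and the matrix $C$ are known, and $C$ may have a single row. The input $u_t$ may depend on $y_0,\dots,y_t$. The goal is to estimate $\Astar$ from one trajectory whose states and inputs stay bounded.

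Experience with regression suggests that the sensor noise $v_t$ simply adds to the process noise $w_t$. Random sensor noise of size $\sigma$ would then cause an error of order $\sigma/\sqrt T$, and adversarial sensor noise would cause an error that never vanishes. Nonlinear systems can behave much better.

\begin{example}
\label{ex:intro}
Consider an overdamped pendulum with a small unknown torque $a$:
\[
x_{t+1}=x_t-\tfrac12\sin x_t+u_t+a,\qquad y_t=x_t+v_t,\qquad v_t\sim N(0,\sigma^2).
\]
Averaging the position at rest estimates $a$ with error of order $\sigma/\sqrt T$. Instead, subtract a guess $\hat a$ from every input, let the pendulum settle, push it by $\pi$, and wait. After about $\log(1/|a-\hat a|)$ steps it falls to the side given by the sign of $a-\hat a$. Even a poor sensor can tell which way it fell. Bisection then finds $a$ to accuracy $\eps$ in a number of steps polylogarithmic in $1/\eps$. Inputs chosen without looking at the outputs need order $\eps^{-1/2}$ steps or more (Appendix~\ref{app:lower}). \hfill$\square$
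\end{example}

It is not clear that this idea extends beyond one parameter. An unstable trajectory magnifies only a few linear combinations of the parameters, and it magnifies errors in the unknown state along with them. For uniformly hyperbolic systems this confounding is known to limit parameter estimation \cite{hung}. Our methods avoid it by alternating between stable and unstable motion. They repeat three steps:
\begin{itemize}
\item \emph{Rest} at a stable equilibrium, so that the system forgets its state.
\item \emph{Probe} with a short maneuver, which writes chosen combinations of the parameters into the state.
\item \emph{Amplify} the result along an unstable periodic trajectory.
\end{itemize}
We call a parameter direction \emph{amplified} if the derivative of the state in that direction grows exponentially along some bounded trajectory.

\begin{thm*}[Informal]
Consider a smooth controllable system with a stable rest state, and suppose its parameters are known to constant accuracy.
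\begin{enumerate}
\item Under adversarial sensor noise of small constant size, the guarantee
\[
\norm{\Ahat-\Astar}\lesssim \text{size of the process noise}+e^{-cT}
\]
is achievable if and only if every parameter direction is amplified.
\item Suppose the system is nondegenerate and the sensor noise is random, of any size. If there is an unstable periodic trajectory, then accuracy $\eps$ is reached in about
\[
\log^2\frac1\eps+\Big(\frac{\text{size of the process noise}}{\eps}\Big)^2\log\frac1\eps
\]
steps. If there is none, then at least order $\eps^{-1/2}$ steps are needed, even without process noise.
\end{enumerate}
\end{thm*}

The first statement rests on the observation that successful tracking is itself a very precise measurement. Suppose one input sequence keeps two models near a reference trajectory that passes from stable to unstable motion. Then certain linear combinations of their parameters must agree to exponential precision. A crude sensor suffices for tracking, so its accuracy does not appear in the error.

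Section~\ref{sec:assumptions} states the assumptions, and Section~\ref{sec:main} the methods and results. Section~\ref{sec:general} collects general facts about sensitivities, which we use in Sections~\ref{sec:proof1} and~\ref{sec:proof2} to prove the two theorems. Sections~\ref{sec:related} and~\ref{sec:discussion} cover related work and open problems.

\textbf{Notation:} We write $\norm{\cdot}$ for Euclidean and spectral norms. A matrix is \emph{unstable} if it has an eigenvalue of modulus greater than $1$. A trajectory is \emph{$R$-bounded} if all its states and inputs have norm at most $R$. The letters $K$ and $c$, and the constants in $O(\cdot)$, may change from line to line. They depend on the nominal model defined below, but not on $T$, $\eps$, $\delta$, or the noise levels unless we say so. In the proofs they are also independent of the small parameters $r$ and $\rho$ until these have been fixed.

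\section{Assumptions}
\label{sec:assumptions}

States lie in $\RR^d$, inputs in $\RR^p$, and features in $\RR^k$. We are given a matrix $A_0$ and a subspace $\Dcal\subseteq\RR^{d\times k}$ of dimension $m\ge1$ such that $\Astar-A_0\in\Dcal$. The subspace allows some entries of $\Astar$ to be known. We write $\BB(A,r)=\{A+\Delta:\Delta\in\Dcal,\ \norm{\Delta}\le r\}$. The noise-free system $x_{t+1}=A_0\phi(x_t,u_t)$ is the \emph{nominal} system, and the first three assumptions concern only this system.

\begin{assumption}
\label{as:smooth}
The map $\phi$ is twice continuously differentiable, and the Jacobian $J(x,u)=A_0\,\partial_x\phi(x,u)$ is invertible for all $(x,u)$.
\end{assumption}

Invertibility is automatic when the nominal dynamics come from sampling a smooth flow.

\begin{assumption}
\label{as:rest}
There is an equilibrium $\bar x=A_0\phi(\bar x,\bar u)$ at which $J_0=J(\bar x,\bar u)$ has spectral radius less than $1$. With $B_0=A_0\,\partial_u\phi(\bar x,\bar u)$, the matrix $G_c=[J_0^{d-1}B_0,\dots,J_0B_0,B_0]$ has rank $d$.
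\end{assumption}

We call $\bar x$ the \emph{rest state} and $\bar u$ the \emph{rest input}. The rest state is \emph{observable} if the matrix $G_o$ with block rows $C,CJ_0,\dots,CJ_0^{d-1}$ has rank $d$.

\begin{assumption}
\label{as:control}
For every $R$ there is an $H$ with the following property. Each state of norm at most $R$ can be reached from $\bar x$, and can be steered to $\bar x$, by at most $H$ inputs of norm at most $H$.
\end{assumption}

None of these assumptions requires full actuation. As in \cite{mania}, we also assume a warm start and a bound on the process noise.

\begin{assumption}
\label{as:initial}
We have $\Astar\in\BB(A_0,r)$, $\norm{x_0-\bar x}\le r$, and $\norm{w_t}\le b_w\le r$ for all $t$.
\end{assumption}

The radius $r\in(0,1/10]$ will be a constant determined by the nominal model. Appendix~\ref{app:refine} gives conditions under which no warm start is needed.

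We now define the quantities that decide the rate. Fix a direction $\Delta\in\Dcal$. Along a nominal trajectory that starts at $\bar x$, the \emph{sensitivity} is
\begin{align}
\label{eq:sens}
s_0=\bar s(\Delta):=(I-J_0)^{-1}\Delta\phi(\bar x,\bar u),\qquad s_{t+1}=J(x_t,u_t)s_t+\Delta\phi(x_t,u_t).
\end{align}
It is the derivative of $x_t$ in the direction $\Delta$ when the inputs are fixed and the perturbed system starts at its own rest state.

\begin{definition}
The direction $\Delta$ is \emph{amplified} if $\limsup_t\norm{s_t}^{1/t}>1$ along some bounded nominal trajectory that starts at $\bar x$.
\end{definition}

A \emph{loop} $\omega$ is a finite input sequence, possibly empty, that takes the nominal system from $\bar x$ back to $\bar x$. Let $J_\omega$ be the product of the Jacobians along the loop. Let $D_\omega(\Delta)$ be the sensitivity at the end of the loop minus $\bar s(\Delta)$. This vector is linear in $\Delta$, and measures how far the perturbed system is from closing the loop. A loop acts on $s-\bar s(\Delta)$ by $z\mapsto J_\omega z+D_\omega(\Delta)$. Writing $\omega\omega'$ for $\omega$ followed by $\omega'$, we get
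\begin{align}
\label{eq:concat}
J_{\omega\omega'}=J_{\omega'}J_\omega,\qquad D_{\omega\omega'}=J_{\omega'}D_\omega+D_{\omega'} .
\end{align}
A loop made of rest inputs has $D_\omega=0$.

\begin{definition}
The nominal system is \emph{nondegenerate} if
(i) no subspace other than $\{0\}$ and $\RR^d$ is invariant under every $J_\omega$, and
(ii) for each nonzero $\Delta\in\Dcal$ some loop has $D_\omega(\Delta)\neq0$.
\end{definition}

Condition (i) says that the linearized dynamics do not split into a cascade. Condition (ii) says that no parameter direction is merely a change of coordinates. Indeed, suppose $D_\omega(\Delta)=0$ for all loops. Extend two trajectories that end at the same state by a common return path. Since the Jacobians are invertible, the two sensitivities at that state must agree. Hence $s_t=g(x_t)$ for some function $g$, and $\Delta\phi(x,u)=g(A_0\phi(x,u))-J(x,u)g(x)$. This is the first-order effect of moving each state $x$ along $g(x)$.

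Finally, a nominal trajectory with periodic states and inputs is \emph{unstable} if the product of its Jacobians over one period is unstable. Unstable equilibria are a special case.

\begin{example}[Simple Pendulum]
Consider the discretized pendulum of \cite{mania}, with a sensor that measures only the angle:
\[
\theta_{t+1}=\theta_t+h\nu_t,\qquad \nu_{t+1}=(1-a_1)\nu_t-a_2\sin\theta_t+a_3u_t .
\]
The unknowns are $a_1,a_2,a_3$. Suppose their nominal values satisfy $a_3\ne0$ and $0<ha_2<\min\{a_1,1-a_1\}$. The Jacobian has trace $2-a_1$ and determinant $1-a_1+ha_2\cos\theta>0$. So the origin is stable and the upright position is unstable. The linearization at the origin is controllable and observable, and any two states can be joined in two steps. Thus Assumptions~\ref{as:smooth}--\ref{as:control} hold.

To check nondegeneracy we use the loops $(0,0)\to(0,\theta/h)\to(\theta,-\theta/h)\to(0,0)$. They have $J_\omega=(J_0+a_2(1-\cos\theta)e_2e_1^\top)J_0^2$. A common invariant line would be invariant under both $J_0$ and $e_2e_1^\top$, and no line is. This proves (i).

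A parameter perturbation enters only the second equation. After eliminating $u_t$ with the nominal dynamics, it takes the form $p_1\nu_{t+1}+p_2\nu_t+p_3\sin\theta_t$, where $(p_1,p_2,p_3)$ is an invertible linear function of the perturbation. Three steps of \eqref{eq:sens} give
\[
D_\omega=\Big(\big((1-a_1)p_1+p_2\big)\theta,\ \ -a_2p_1\theta\cos\theta+p_3\sin\theta+\mathrm{const}\cdot\theta\Big).
\]
This vanishes for all $\theta$ only if $p_1=p_2=p_3=0$, which proves (ii). \hfill$\square$
\end{example}

\begin{example}[Recurrent Network]
\label{ex:rnn}
Let $x_{t+1}=W\tanh(x_t)+u_t$, with all $d^2$ weights unknown. Suppose the nominal $W$ is invertible and its graph is strongly connected. If all entries of $\bar u$ are large, then under $\bar u$ every state enters, in one step, an invariant region on which the dynamics contract. Thus Assumptions~\ref{as:smooth}--\ref{as:control} hold.

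The loop $\bar x\to x\to\bar x$ has $J_\omega=W\diag(\sech^2x)J_0$. A common invariant subspace is therefore invariant under $W$ and under all diagonal matrices. It is then a coordinate subspace, and strong connectivity makes it trivial. Also, for a perturbation $\Delta$ of $W$, the odd part of $D_\omega(\Delta)$ as a function of $x$ is $\Delta\tanh(x)$. So the network is nondegenerate. If $W$ is unstable, the origin is an unstable equilibrium. \hfill$\square$
\end{example}

\section{Main Results}
\label{sec:main}

Our first method, Algorithm~\ref{alg:track}, allows both noise sequences to be adversarial. Its planning and tracking steps are described in Sections~\ref{sec:plan} and~\ref{sec:track}. An \emph{explanation} of the data is a matrix in $\BB(A_0,r)$, an initial state within $r$ of $\bar x$, and noise sequences bounded by $r$, which together reproduce the observed outputs under the applied inputs. The explanations form a compact set that contains the truth.

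\begin{algorithm}[h]
\caption{Identification by tracking}
\label{alg:track}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$ and pairs of loops $(\kappa_i,\omega_i)_{i\le m}$ that satisfy \eqref{eq:design1}.
\STATE Let $n$ be the largest integer for which the steps below fit in time $T$. If $n<1$, output $A_0$.
\FOR{$i=1,\dots,m$}
\STATE \textbf{Rest:} apply $\bar u$ for $n$ steps.
\STATE \textbf{Probe:} apply $\kappa_i$.
\STATE \textbf{Amplify:} track $n$ consecutive passes of $\omega_i$.
\ENDFOR
\STATE Output the matrix $\Ahat$ of an explanation that minimizes $\max_t\norm{w_t}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:bounded}
Suppose Assumptions~\ref{as:smooth}--\ref{as:control} hold and the rest state is observable. Consider all problems that satisfy Assumption~\ref{as:initial} and $\norm{v_t}\le b_v\le r$.
\begin{enumerate}
\item[(a)] If every nonzero $\Delta\in\Dcal$ is amplified, then there are $r,c,K>0$ such that, for all $T$, Algorithm~\ref{alg:track} produces a $K$-bounded trajectory and
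\[
\norm{\Ahat-\Astar}\le K\big(b_w+e^{-cT}\big).
\]
\item[(b)] If some nonzero $\Delta\in\Dcal$ is not amplified, then for every $r$ and $R$, every deterministic method whose trajectories are $R$-bounded has worst-case error at least
\[
c_R\,T^{-d}\min\{b_v,\sqrt{b_w}\}.
\]
\end{enumerate}
\end{thm}

Taking $b_v=r$ and $b_w=e^{-cT}$ in (b) shows that the guarantee in (a) is achievable only if every direction is amplified. The form of that guarantee is optimal. We show in Section~\ref{sec:proof1} that every method as in (b) has worst-case error at least $c_R(b_w+b_ve^{-K_RT})$, whether or not the directions are amplified. Some threshold on $b_v$ is also needed, since large adversarial noise can cancel a bounded output.

No threshold is needed when the sensor noise is random. Large noise can make tracking fail, so Algorithm~\ref{alg:stages} runs its experiments in open loop and adapts between stages. It uses one nonzero row $C_1$ of $C$, which we take to be the first.

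\begin{algorithm}[h]
\caption{Identification by repeated amplification}
\label{alg:stages}
\begin{algorithmic}[1]
\REQUIRE Parameters $\eps,\delta$, a small constant $\rho$, a large constant $K_0$, and loops $\omega,\kappa_i,\beta_j$ that satisfy \eqref{eq:design2}.
\STATE Set $\Ahat\gets A_0$, $S\gets\lceil\log_2(r/\eps)\rceil$, and $L\gets\lceil K_0\log(1/\eps)\rceil$.
\FOR{$\gamma=r,\,r/2,\dots,r/2^{S-1}$}
\STATE Adjust the loops so that they are loops of the model $\Ahat$. Let $J$ be the resulting $J_\omega$.
\STATE Set $\eta\gets\max\{\gamma,b_w\}$ and $N\gets\lceil K_0(1+\sigma^2)(\eta/\gamma)^2\log(S/\delta)\rceil$.
\STATE Let $n\ge0$ be the least integer with $\norm{J^n}\eta\ge\rho$.
\STATE For each $(i,j)$, run this experiment $N$ times: $L$ rest inputs, then $\kappa_i$, then $n$ copies of $\omega$, then $\beta_j$. Let $Y_{ij}$ be the average first coordinate of the final output.
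\STATE Let $F_{ij}(A)$ be the expectation of that coordinate when the true matrix is $A$ and the experiment starts at the rest state of $\Ahat$.
\STATE Replace $\Ahat$ by a minimizer of $\norm{F(A)-Y}_\infty$ over $A\in\BB(\Ahat,\gamma)$.
\ENDFOR
\STATE Output $\Ahat$.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:random}
Suppose Assumptions~\ref{as:smooth}--\ref{as:control} hold, the nominal system is nondegenerate, and $C\ne0$. Let $x_0$ and all noise vectors be independent. Let the $w_t$ have a common known law, and let the coordinates of $v_t$ be centered and $\sigma$-sub-Gaussian.
\begin{enumerate}
\item[(a)] If there is an unstable periodic trajectory, then there are $r,K>0$ such that the following holds under Assumption~\ref{as:initial}, for all $\sigma\ge0$, $\eps<r$, and $\delta\le1/2$. Algorithm~\ref{alg:stages} takes at most
\begin{align}
\label{eq:complexity}
K(1+\sigma^2)\Big(\log^2\frac1\eps+\frac{b_w^2}{\eps^2}\log\frac1\eps\Big)\log\frac{\log(1/\eps)}{\delta}
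\end{align}
steps. With probability at least $1-\delta$, its trajectory is $K$-bounded and $\norm{\Ahat-\Astar}\le\eps$.
\item[(b)] If there is no unstable periodic trajectory, take $x_0=\bar x$, $w_t=0$, and $v_t\sim N(0,\sigma^2I)$ with $\sigma>0$. Let $\eps\le r/3$. Suppose that, for every $\Astar\in\BB(A_0,r)$, a $T$-step method produces an $R$-bounded trajectory and an $\eps$-accurate estimate with probability at least $0.9$. Then $T\ge c_{R,\sigma}\,\eps^{-1/2}$.
\end{enumerate}
\end{thm}

Without process noise, the sample complexity of a nondegenerate system is therefore either polylogarithmic or at least polynomial in $1/\eps$. The proof of (b) also gives $T\gtrsim\sigma^2/\eps^2$ for uniformly contracting systems, including stable linear ones. In Example~\ref{ex:rnn}, one noisy neuron reveals all the weights in polylogarithmic time when $W$ is unstable. When $\norm{W}<1$, order $\sigma^2/\eps^2$ steps are needed even if every neuron is measured.

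With process noise, \eqref{eq:complexity} recovers the dependence $b_w/\sqrt T$ that \cite{mania} obtains from exact states, up to logarithms and the factor $1+\sigma$. The sensor noise thus multiplies $b_w$ instead of adding to it. The term $b_w^2/\eps^2$ cannot be removed in general, even with exact states (Appendix~\ref{app:lower}).

\subsection{Trajectory planning}
\label{sec:plan}

Both methods use finitely many loops, which are chosen once from the nominal model.

Suppose $J_\omega$ is unstable. Let $P$ be its real spectral projection for the eigenvalues of modulus greater than $1$, and let $U$ be the restriction of $J_\omega$ to the range of $P$. For a second loop $\kappa$ define the linear map
\begin{align}
\label{eq:melnikov}
M_{\kappa,\omega}(\Delta)=PD_\kappa(\Delta)+(U-I)^{-1}PD_\omega(\Delta).
\end{align}
It is the coefficient of the exponentially growing part of the sensitivity along $\kappa\omega\omega\cdots$. Algorithm~\ref{alg:track} uses pairs in which each $\omega_i$ begins with $2d$ rest inputs and, for some $\alpha>0$,
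\begin{align}
\label{eq:design1}
\max_{i\le m}\norm{M_{\kappa_i,\omega_i}(\Delta)}\ge\alpha\norm{\Delta}\quad\text{for all }\Delta\in\Dcal .
\end{align}

Algorithm~\ref{alg:stages} uses one loop $\omega$ with $J_\omega$ unstable, probes $\kappa_0,\dots,\kappa_q$, and readout loops $\beta_1,\dots,\beta_d$. All of them begin with $d$ rest inputs, and $\kappa_0$ contains nothing else. We require that, for some $\alpha>0$,
\begin{align}
\label{eq:design2}
\max_{i,j}\big|C_1J_{\beta_j}XD_{\kappa_i}(\Delta)\big|\ge\alpha\norm{X}\norm{\Delta}\quad\text{for all }X\in\RR^{d\times d},\ \Delta\in\Dcal .
\end{align}
Part 1 of each proof shows that the required loops exist.

\subsection{Trajectory tracking}
\label{sec:track}

Algorithm~\ref{alg:track} uses feedback only during the $2d$ rest inputs that begin each pass of $\omega_i$. Suppose the pass begins at time $\tau$. The tracker applies $\bar u$ for $d$ steps and estimates the deviation $x_\tau-\bar x$. It then uses the next $d$ inputs to cancel this deviation:
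\[
\hat\xi=G_o^\dagger\,(y_{\tau+j}-C\bar x)_{j=0}^{d-1},\qquad (u_{\tau+d+j}-\bar u)_{j=0}^{d-1}=-G_c^\dagger J_0^{2d}\hat\xi .
\]
The remaining inputs of the loop are applied unchanged.

\section{General Guarantees on Sensitivity}
\label{sec:general}

Assumptions~\ref{as:smooth}--\ref{as:control} hold throughout this section. The first two results reduce arbitrary trajectories to loops. We prove them in Appendix~\ref{app:growth}. Define
\[
V(\Delta)=\operatorname{span}\{D_\omega(\Delta):\omega\text{ a loop}\}.
\]
By \eqref{eq:concat}, this subspace is invariant under every $J_\omega$.

\begin{prop}
\label{prop:dichotomy}
If $\Delta$ is amplified, then there are loops $\kappa$ and $\omega$ such that $\omega$ begins with $2d$ rest inputs, $J_\omega$ is unstable, and $M_{\kappa,\omega}(\Delta)\ne0$. If $\Delta$ is not amplified, then $\norm{s_t}\le K_{R,\Delta}(t+1)^d$ along every $R$-bounded nominal trajectory from $\bar x$.
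\end{prop}

\begin{prop}
\label{prop:irreducible}
Suppose the nominal system is nondegenerate. If it has an unstable periodic trajectory, then $J_\omega$ is unstable for some loop that begins with $2d$ rest inputs, and every nonzero direction is amplified. If it has none, then all products of consecutive Jacobians along $R$-bounded nominal trajectories have norm at most $K_R$.
\end{prop}

Next we compare the nonlinear system with its linearization. An \emph{execution} is a trajectory of \eqref{eq:system} for some matrix and noise sequence. Its \emph{deviation} $\xi_t$ is its state minus the state of the nominal trajectory being followed.

\begin{lemma}
\label{lem:local}
Fix finitely many loops. There are $\mu\in(0,1)$ and $\varrho_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] Suppose $\norm{A-A_0}\le\eta$, $\norm{w_t}\le\eta$, and $\eta,\norm{\xi_0}\le\varrho_0$. Under the inputs of a loop $\omega$, all deviations are $O(\norm{\xi_0}+\eta)$, and the final one is $J_\omega\xi_0+O(\norm{\xi_0}^2+\eta)$. Under rest inputs, $\norm{\xi_t}\le K(\mu^t\norm{\xi_0}+\eta)$ for all $t$.
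\item[(ii)] Let $x_t$ and $x_t'$ be executions with the same inputs, matrices $A$ and $A+\Delta$, and process noises that differ by at most $b$. Put $z_t=x_t'-x_t-\bar s(\Delta)$. If during a loop $\omega$ both matrices, both states, and the inputs are within $\varrho\le1$ of their nominal values, then
\[
z_{\rm end}=J_\omega z_{\rm start}+D_\omega(\Delta)+O(\varrho\norm{z_{\rm start}}+\varrho\norm{\Delta}+b).
\]
\item[(iii)] Suppose two such executions receive rest inputs, and their matrices, initial states, and noises are within $\varrho\le\varrho_0$ of $A_0$, $\bar x$, and $0$. Then $\norm{z_t}\le K(\mu^t\norm{z_0}+\varrho\norm{\Delta}+b)$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(x_t^R,u_t^R)$ be the nominal trajectory and $J_t=J(x_t^R,u_t^R)$. Taylor's theorem gives $\xi_{t+1}=J_t\xi_t+O(\norm{\xi_t}^2+\eta)$. For $e_t=x_t'-x_t$, the mean value theorem gives
\begin{align*}
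e_{t+1}&=A\big(\phi(x_t',u_t)-\phi(x_t,u_t)\big)+\Delta\phi(x_t',u_t)+w_t'-w_t\\
&=J_te_t+\Delta\phi(x_t^R,u_t^R)+O(\varrho\norm{e_t}+\varrho\norm{\Delta}+b).
\end{align*}
Iterating these identities a bounded number of times proves the statements about loops.

For rest inputs, choose a norm $\norm{\cdot}_*$ and a number $\mu$ with $\norm{J_0}_*<\mu<1$. If $\varrho_0$ is small, induction gives $\norm{\xi_{t+1}}_*\le\mu\norm{\xi_t}_*+K\eta$, which completes (i). In the setting of (iii) both executions therefore stay within $K\varrho$ of $\bar x$. Part (ii), for a single rest input, then gives $\norm{z_{t+1}}_*\le\mu\norm{z_t}_*+K(\varrho\norm{\Delta}+b)$.
\end{proof}

The last lemma says that a solution of an unstable recursion can stay small only if its initial condition is finely tuned.

\begin{lemma}
\label{lem:tuning}
Let $J$ be unstable, with $P$ and $U$ as in Section~\ref{sec:plan}. There are $\lambda>1$ and $\varrho_1,K>0$ with the following property. If $\varrho\le\varrho_1$ and
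\[
z_{j+1}=Jz_j+D+\zeta_j,\qquad\norm{\zeta_j}\le\varrho\norm{z_j}+b\qquad(0\le j<n),
\]
then
\[
\norm{Pz_0+(U-I)^{-1}PD}\le K\Big((\varrho+\lambda^{-n})(\norm{z_0}+\norm{D})+\lambda^{-n}\norm{z_n}+b\Big).
\]
\end{lemma}

\begin{proof}
Choose $1<\lambda_1<\lambda<\lambda_2$ below the moduli of all eigenvalues of $U$. Then $\norm{J^j(I-P)}\le K\lambda_1^j$ and $\norm{U^{-j}P}\le K\lambda_2^{-j}$. We solve the recursion forward on the kernel of $P$ and backward on its range:
\begin{align}
(I-P)z_j&=J^j(I-P)z_0+\sum_{i<j}J^{j-1-i}(I-P)(D+\zeta_i),\nonumber\\
Pz_j&=U^{j-n}Pz_n-\sum_{i=j}^{n-1}U^{j-1-i}P(D+\zeta_i).\label{eq:backward}
\end{align}
Let $Z=\max_{j\le n}\lambda^{-j}\norm{z_j}$, so that $\norm{\zeta_i}\le\lambda^i(\varrho Z+b)$. Summing the geometric series gives
\[
Z\le K\big(\norm{z_0}+\lambda^{-n}\norm{z_n}+\norm{D}+b+\varrho Z\big).
\]
For small $\varrho$ the term $K\varrho Z$ can be absorbed into the left side. Now use \eqref{eq:backward} with $j=0$, together with $\sum_{i\ge0}U^{-1-i}=(U-I)^{-1}$. This yields
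\[
\norm{Pz_0+(U-I)^{-1}PD}\le K\big(\lambda^{-n}(\norm{z_n}+\norm{D})+\varrho Z+b\big).
\]
Substituting the bound on $Z$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:bounded}}
\label{sec:proof1}

There are four parts:
\begin{itemize}
\item Loops that satisfy \eqref{eq:design1} exist.
\item Every explanation of the data stays close to the nominal trajectory.
\item Two explanations that stay close to it have nearly the same parameters.
\item The lower bounds hold.
\end{itemize}

\subsection*{Part 1 of the proof of Theorem~\ref{thm:bounded}.}

Choose the pairs one at a time. If the maps $M_{\kappa_i,\omega_i}$ chosen so far have a common null vector $\Delta\ne0$, Proposition~\ref{prop:dichotomy} supplies a pair whose map does not vanish at $\Delta$. After at most $m$ choices the common kernel is trivial, and we repeat a pair if necessary to obtain $m$ pairs. Compactness of the unit sphere of $\Dcal$ gives \eqref{eq:design1}.

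\subsection*{Part 2 of the proof of Theorem~\ref{thm:bounded}.}

We claim that, for small $r$, the states and inputs of Algorithm~\ref{alg:track} stay within $Kr$ of their nominal values whenever Assumption~\ref{as:initial} holds and $\norm{v_t}\le r$.

Consider a pass of $\omega_i$ that begins with a deviation $\xi$ of norm at most $\sqrt r$. Terms quadratic in $\xi$ are then $O(r)$. The first $d$ outputs equal $C\bar x+CJ_0^j\xi+O(r)$, so $\hat\xi=\xi+O(r)$, and the input corrections are $O(\norm{\xi}+r)$. After $2d$ steps the deviation is
\[
J_0^{2d}\xi-G_cG_c^\dagger J_0^{2d}\hat\xi+O(r)=O(r).
\]
Hence the pass ends with deviation at most $K_1r$, for a constant $K_1\ge1$. All deviations during the pass are $O(\norm{\xi}+r)$.

By Lemma~\ref{lem:local}(i), if a rest phase begins with deviation at most $K_1r$, then the deviation is at most $K_2r$ throughout that phase and the following probe. Take $r$ so small that $K_1r$ and $K_2r$ are at most $\min\{\sqrt r,\varrho_0\}$. The claim follows by induction over the phases.

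The inputs are deterministic functions of the outputs, and an explanation reproduces the outputs. Every explanation is therefore itself a run of the algorithm, and the claim applies to it too.

\subsection*{Part 3 of the proof of Theorem~\ref{thm:bounded}.}

Compare the true execution with the selected explanation, and put $\Delta=\Ahat-\Astar$. By minimality, their process noises differ by at most $2b_w$. By Part 2, Lemma~\ref{lem:local} applies with $\varrho=Kr$.

Fix $i$, and let $z_j$ be the value of $x'-x-\bar s(\Delta)$ after $j$ passes of $\omega_i$. Lemma~\ref{lem:local}(iii) for the rest phase and (ii) for the probe give
\[
z_0=D_{\kappa_i}(\Delta)+O(\mu^n+r\norm{\Delta}+b_w).
\]
Both executions receive the same inputs. Their difference therefore follows the open-loop Jacobian, even though the inputs were generated by feedback:
\[
z_{j+1}=J_{\omega_i}z_j+D_{\omega_i}(\Delta)+O(r\norm{z_j}+r\norm{\Delta}+b_w).
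\]
Part 2 also gives $\norm{z_n}=O(r)$. Lemma~\ref{lem:tuning} now shows that, for some $\lambda>1$ and all $i$,
\[
\norm{M_{\kappa_i,\omega_i}(\Delta)}\le K\big(r\norm{\Delta}+b_w+\mu^n+\lambda^{-n}\big).
\]
Fix $r$ with $Kr\le\alpha/2$. Then \eqref{eq:design1} gives $\norm{\Delta}\le K(b_w+\mu^n+\lambda^{-n})$. Since $n\ge cT-K$, this proves (a). When $n<1$, the horizon $T$ is bounded by a constant and (a) is trivial.

\subsection*{Part 4 of the proof of Theorem~\ref{thm:bounded}.}

Run the given method on the nominal system, from $\bar x$ and without noise. Let $(x_t,u_t)$ be the resulting $R$-bounded trajectory. Let $\Delta$ be a unit direction that is not amplified. Proposition~\ref{prop:dichotomy} gives $\norm{s_t}\le K_RT^d$ for $t\le T$. Put $\eps=c_RT^{-d}\min\{b_v,\sqrt{b_w}\}$ and
\[
A'=A_0+\eps\Delta,\qquad x_t'=x_t+\eps s_t,\qquad v_t'=-\eps Cs_t,\qquad w_t'=x_{t+1}'-A'\phi(x_t',u_t).
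\]
By \eqref{eq:sens} the first-order terms in $w_t'$ cancel, so $\norm{w_t'}\le K_R\eps^2T^{2d}$. For small $c_R$ we get $\norm{w_t'}\le b_w$ and $\norm{v_t'}\le b_v$, and Assumption~\ref{as:initial} holds. The two problems produce identical outputs. The method therefore errs by at least $\eps/2$ on one of them, which proves (b).

For the lower bound stated after the theorem, let $\Delta$ be any unit direction. If $\eps=c_Rb_w$, the noise $w_t'=-\eps\Delta\phi(x_t,u_t)$ makes $A_0+\eps\Delta$ reproduce the nominal states. If $\eps=b_ve^{-K_RT}$, local Lipschitz continuity keeps the noise-free outputs of $A_0+\eps\Delta$ within $b_v$ of the nominal ones, and the sensor noise can cancel the difference. In both cases the worst-case error is at least $\eps/2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:random}}
\label{sec:proof2}

There are again four parts:
\begin{itemize}
\item Suitable loops exist for every model near $A_0$.
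\item The experiments magnify every parameter error by a factor of order $\norm{J^n}$.
\item Each stage halves the error bound.
\item The lower bound holds.
\end{itemize}

\subsection*{Part 1 of the proof of Theorem~\ref{thm:random}.}

Proposition~\ref{prop:irreducible} supplies $\omega$. The vectors annihilated by all the rows $C_1J_\beta$ form a proper subspace that is invariant under all loop matrices. This subspace is therefore $\{0\}$, and we can choose $\beta_1,\dots,\beta_d$ so that the rows $C_1J_{\beta_j}$ form a basis. Choose $\kappa_1,\dots,\kappa_q$ so that the linear maps $D_{\kappa_i}$ span all the maps $D_\kappa$. Putting $d$ rest inputs in front of these loops preserves both properties, by \eqref{eq:concat} and the invertibility of $J_0$.

For $\Delta\ne0$, the vectors $D_{\kappa_i}(\Delta)$ span $V(\Delta)$, which equals $\RR^d$ by nondegeneracy. So the left side of \eqref{eq:design2} is positive whenever $X$ and $\Delta$ are nonzero. Compactness gives \eqref{eq:design2}.

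We now describe how the loops are adjusted. By the implicit function theorem, each $\Ahat$ near $A_0$ has a rest state $\bar x(\Ahat)$ near $\bar x$, which is continuously differentiable in $\Ahat$. The derivative of the endpoint of a loop with respect to its first $d$ inputs is an invertible matrix times $G_c$, so it is onto. A second use of the implicit function theorem adjusts these inputs, continuously in $\Ahat$, so that the loop closes exactly at $\bar x(\Ahat)$. The loop $\kappa_0$ is left unchanged.

From now on $\Ahat$ plays the role of the nominal model. On a small neighborhood of $A_0$, condition \eqref{eq:design2} holds with $\alpha/2$. Lemma~\ref{lem:local} holds there with uniform constants, since its proof uses only the lengths of the loops, local bounds on $\phi$ and its derivatives, and the inequality $\norm{J_0}_*<\mu$. All estimates of the algorithm lie in $\BB(A_0,2r)$, so they lie in this neighborhood when $r$ is small.

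Let $J=J_\omega$ and $a_s=\norm{J^s}$. Let $\Lambda>1$ be the spectral radius of $J$ at $A_0$. Choose $1<\lambda<\Lambda<\bar\lambda<\lambda^2$ so that no eigenvalue has modulus $\lambda$. For $\Ahat$ near $A_0$, the spectral radius stays between $\lambda$ and $\bar\lambda$, and the resolvent of $J$ is uniformly bounded on the circles of these two radii. Let $\Pi$ be the spectral projection for the annulus between them. Cauchy's formula gives
\[
\lambda^s\le a_s\le K\bar\lambda^s,\qquad\norm{J^{-s}\Pi}\le K\lambda^{-s},\qquad\norm{J^s(I-\Pi)}\le K\lambda^s .
\]
For $i\le s$ we have $J^i=J^{i-s}\Pi J^s+J^i(I-\Pi)$, and hence $a_i\le K\lambda^{i-s}a_s$. Since $\bar\lambda<\lambda^2$, it follows that
\begin{align}
\label{eq:sums}
\sum_{i\le s}a_i\le Ka_s,\qquad\sum_{i<s}a_{s-1-i}\,a_i^2\le Ka_s^2 .
\end{align}

\subsection*{Part 2 of the proof of Theorem~\ref{thm:random}.}

We take $\rho$ small, and then $r<\rho$. Fix a stage. The choice of $n$ gives
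\begin{align}
\label{eq:n}
a_n\eta\ge\rho,\qquad a_s\eta\le K\rho\quad(s\le n),\qquad n\le K\log(1/\eps).
\end{align}
For large $K_0$ we also have $\mu^L\le\eps\le\eta$.

Consider one experiment with a matrix in $\BB(\Ahat,\gamma)$, started within $\varrho_0$ of $\bar x(\Ahat)$. Let $\xi_s$ be the deviation after $s$ passes of $\omega$. Lemma~\ref{lem:local}(i) gives $\xi_0=O(\eta)$. As long as the deviations are at most $\varrho_0$, it also gives
\[
\xi_s=J^s\xi_0+\sum_{i<s}J^{s-1-i}\,O(\norm{\xi_i}^2+\eta).
\]
Suppose $\norm{\xi_i}\le K_1a_i\eta$ for all $i<s$. Then \eqref{eq:sums} and \eqref{eq:n} give $\norm{\xi_s}\le(K'+K''K_1^2\rho)a_s\eta$, where $K'$ and $K''$ do not depend on $K_1$. With $K_1=2K'$ and $\rho$ small, induction yields
\begin{align}
\label{eq:deviation}
\norm{\xi_s}\le K_1a_s\eta\le K\rho\qquad(s\le n).
\end{align}
In particular, the experiment ends within $K\rho$ of $\bar x(\Ahat)$. This is within $\varrho_0$ of the rest state of every model in $\BB(A_0,2r)$, so the next experiment also starts as required.

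Now compare two such executions, with the same process noise and with matrices $A$ and $A+\Delta$ in $\BB(\Ahat,\gamma)$. Let $z_s$ be the value of $x'-x-\bar s(\Delta)$ after $s$ passes, and put $Z=\norm{z_0}+\norm{\Delta}$. By Lemma~\ref{lem:local}(ii) and \eqref{eq:deviation},
\[
z_s=J^sz_0+\sum_{i<s}J^iD_\omega(\Delta)+\sum_{i<s}J^{s-1-i}\,O\big(a_i\eta(\norm{z_i}+\norm{\Delta})\big).
\]
The first two terms are $O(a_sZ)$. If $\norm{z_i}\le K_2a_iZ$ for $i<s$, with $K_2\ge1$, then the last term is $O(K_2\eta a_s^2Z)=O(K_2\rho a_sZ)$. For large $K_2$ and small $\rho$, induction gives $\norm{z_s}\le K_2a_sZ$ for all $s\le n$. Applying Lemma~\ref{lem:local}(ii) to the readout $\beta_j$, we obtain
\begin{align}
\label{eq:difference}
C_1(x'_{\rm end}-x_{\rm end})=C_1J_{\beta_j}J^nz_0+E_j(\Delta)+O(\rho a_nZ),
\end{align}
where
\[
E_j(\Delta)=C_1\Big(J_{\beta_j}\sum_{s<n}J^sD_\omega(\Delta)+D_{\beta_j}(\Delta)+\bar s(\Delta)\Big)
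\]
does not depend on the probe. We use \eqref{eq:difference} in two cases.

\paragraph{Case 1.} Both executions start at $\bar x(\Ahat)$. Lemma~\ref{lem:local} gives $z_0=D_{\kappa_i}(\Delta)+O(\eta\norm{\Delta})$. Averaging over the process noise,
\[
F_{ij}(A+\Delta)-F_{ij}(A)=C_1J_{\beta_j}J^nD_{\kappa_i}(\Delta)+E_j(\Delta)+O(\rho a_n\norm{\Delta}).
\]
Since $D_{\kappa_0}=0$, subtracting the equation for $i=0$ removes $E_j$ and leaves the first term. We apply \eqref{eq:design2} with $X=J^n$ and constant $\alpha/2$. For small $\rho$ this gives
\begin{align}
\label{eq:expansion}
\norm{F(A+\Delta)-F(A)}_\infty\ge\frac\alpha8\,a_n\norm{\Delta}.
\end{align}

\paragraph{Case 2.} We have $\Delta=0$, one execution starts at $\bar x(\Ahat)$, and the other starts within $\varrho_0$ of it. Lemma~\ref{lem:local} gives $z_0=O(\mu^L)$. So the starting state changes the expected final output by $O(a_n\mu^L)$.

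\subsection*{Part 3 of the proof of Theorem~\ref{thm:random}.}

Fix $\rho$ and $r$ as above. Suppose $\Astar\in\BB(\Ahat,\gamma)$ at the start of a stage, which is true at the first stage. Condition on the history before an experiment. By Case 2, the recorded output has mean $F_{ij}(\Astar)+O(a_n\mu^L)$. By \eqref{eq:deviation}, it is $K(1+\sigma)$-sub-Gaussian about its mean. The Azuma--Hoeffding inequality and a union bound over $(i,j)$ show that, with probability at least $1-\delta/S$,
\[
\norm{Y-F(\Astar)}_\infty\le K(1+\sigma)\sqrt{\frac{\log(S/\delta)}{N}}+Ka_n\mu^L .
\]
The new estimate $\Ahat^+$ fits $Y$ at least as well as $\Astar$ does. By \eqref{eq:expansion} and $1/a_n\le\eta/\rho$,
\[
\norm{\Ahat^+-\Astar}\le\frac{16}{\alpha a_n}\norm{Y-F(\Astar)}_\infty\le K(1+\sigma)\,\eta\sqrt{\frac{\log(S/\delta)}{N}}+K\mu^L .
\]
Since $\gamma\ge\eps$, the right side is at most $\gamma/2$ when $K_0$ is large. Hence, with probability at least $1-\delta$, all stages succeed, the trajectory is bounded, and the final error is at most $r2^{-S}\le\eps$.

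Each experiment lasts $O(\log(1/\eps))$ steps. The sum of $(\eta/\gamma)^2$ over the stages is at most $S+2b_w^2/\eps^2$. These two facts give \eqref{eq:complexity} and prove (a).

\subsection*{Part 4 of the proof of Theorem~\ref{thm:random}.}

Let $A_1=A_0+3\eps\Delta$ for a unit direction $\Delta$. The nominal trajectory can be computed from the inputs. We modify the method so that it stops, without an estimate, just before this trajectory ceases to be $R$-bounded. Under $A_0$, the modified method outputs a matrix within $\eps$ of $A_0$ with probability at least $0.9$. Under $A_1$, it does so with probability at most $0.1$.

Fix an input sequence that the modified method can apply. Let $e_t$ be the difference between the states under $A_1$ and $A_0$. While $\norm{e_t}\le1$, we have $e_{t+1}=J(x_t,u_t)e_t+O(\eps+\norm{e_t}^2)$, with a constant that depends on $R$. Proposition~\ref{prop:irreducible} gives
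\begin{align}
\label{eq:slow}
\norm{e_t}\le K_R\sum_{s<t}\big(\eps+\norm{e_s}^2\big).
\end{align}
Suppose $T\le c\,\eps^{-1/2}$ with $2cK_R\le1$. By induction, $\norm{e_t}\le\sqrt\eps$ for all $t\le T$. By the chain rule, the Kullback--Leibler divergence between the two laws of the data is at most $T\norm{C}^2\eps/(2\sigma^2)$. This is at most $1/2$ if $c$ is small. Pinsker's inequality then bounds the total variation distance by $1/2$, a contradiction. This proves (b).

If products of consecutive Jacobians decay exponentially, uniformly over $R$-bounded trajectories, then the terms in \eqref{eq:slow} acquire geometric weights. For small $\eps$ we get $\norm{e_t}=O(\eps)$ for all $t$, and the same argument gives $T\ge c_R\sigma^2/\eps^2$. \hfill$\square$

\section{Related Work}
\label{sec:related}

We take from Mania, Jordan, and Recht \cite{mania} the model class and the idea of collecting data by planning and tracking. For Gaussian process noise, Kakade et al.\ \cite{kakade} proved regret bounds, and Wagenmaker, Shi, and Jamieson \cite{wagenmaker} designed nearly instance-optimal experiments. Sukhija et al.\ \cite{sukhija} analyzed optimistic exploration. Musavi et al.\ \cite{musavi} showed that random inputs achieve the parametric rate for analytic features. All these works observe the state exactly. Example~\ref{ex:intro} shows that, with sensor noise, adaptivity can change the rate even for analytic features. Annabi et al.\ \cite{annabi} design excitation for a class of partially observed systems with saturated outputs. Wilson, Schultz, and Murphey \cite{wilson} numerically optimize trajectories for Fisher information, using the sensitivity equation.

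The closest antecedents come from the passive estimation of chaotic systems, surveyed in \cite{mcgoff}. Hung \cite{hung} related parameter estimation to shadowing and observed that systems which are not structurally stable can be extremely sensitive to their parameters. Horbelt and Timmer \cite{horbelt} found exponential and power-law precision in specific systems, depending on the number of unknowns, through simulations and calculations in special cases. Bertozzi and Bonanno \cite{bertozzi} study how confidence regions shrink for hyperbolic maps with an unknown parameter. So the idea that instability can help estimation is not new. To our knowledge, the new parts here are finite-sample methods that achieve this for any number of parameters with an unknown state, and a criterion for when that is possible.

Explosive linear systems can be estimated exponentially fast, but their states grow exponentially \cite{sarkar}. In worst-case identification of stable linear systems, the error is bounded below in terms of the sensor noise \cite{tse}. The estimator in Algorithm~\ref{alg:track} is a set-membership estimator \cite{milanese}. Bisection also appears in identification with binary sensors \cite{wang}, where it relies on a sharp threshold in the sensor. In our setting the dynamics supply the threshold.

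Several of our tools are classical. Repeatedly magnifying the current estimation error is the principle of Schalkwijk--Kailath coding \cite{schalkwijk}, which Elia \cite{elia} connected to the stabilization of unstable plants. A change in the number of unstable directions is a known obstruction to shadowing \cite{dawson}. The map \eqref{eq:melnikov} is a Melnikov functional, and Lemma~\ref{lem:tuning} is a perturbation argument for exponential dichotomies \cite{palmer}. Appendix~\ref{app:growth} adapts arguments about bounded matrix semigroups \cite{berger,radjavi}.

\section{Discussion and Open Problems}
\label{sec:discussion}

Analyses of nonlinear system identification often assume contraction. When the sensor is the main source of noise, that assumption excludes the systems that can be identified fastest. Our results have several limitations, which suggest the following questions.
\begin{itemize}
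\item Our constants and the radius $r$ depend on the nominal system, and we do not claim that they are polynomial in the dimensions. In this respect the bounds of \cite{mania} are more explicit. For which systems are the constants polynomial?
\item For Gaussian sensor noise, Theorem~\ref{thm:random} uses about $\log^2(1/\eps)$ steps. For small bounded noise, Theorem~\ref{thm:bounded} uses $\log(1/\eps)$. Is the extra logarithm necessary?
\item Theorem~\ref{thm:random} assumes that the law of the process noise is known. How far below $b_w$ can the error go when it is not?
\item We ignore the cost of finding the loops and of computing the estimates. Can both be done efficiently?
\item Our assumptions exclude nonsmooth features and systems without a stable rest state. What is the right criterion for them?
\end{itemize}

\appendix

\section{Proofs of Propositions~\ref{prop:dichotomy} and~\ref{prop:irreducible}}
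\label{app:growth}

A set of real square matrices is \emph{irreducible} if its only common invariant subspaces are $\{0\}$ and the whole space. The first lemma is standard, and we include its proof.

\begin{lemma}
\label{lem:trace}
Let $\Gamma$ be an irreducible matrix semigroup that contains the identity. There are finitely many $G_i\in\Gamma$ and a constant $K$ such that $\norm{X}\le K\max_i|\tr(G_iX)|$ for all $X\in\Gamma$. In particular, $\Gamma$ is bounded if it has no unstable element.
\end{lemma}

\begin{proof}
Let the $G_i$ be a basis of the algebra $\mathcal A=\operatorname{span}\Gamma$. Suppose $X\in\mathcal A$ satisfies $\tr(G_iX)=0$ for all $i$. For every $Y\in\mathcal A$, all powers of $YX$ then have trace zero, so $YX$ is nilpotent. If $X\xi\ne0$ for some $\xi$, then $\mathcal AX\xi$ is a nonzero invariant subspace and so contains $\xi$. This gives $YX\xi=\xi$ for some $Y$, a contradiction. Hence $X=0$, and $\max_i|\tr(G_iX)|$ is a norm on $\mathcal A$. If no element of $\Gamma$ is unstable, these traces are bounded on $\Gamma$ by the dimension.
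\end{proof}

\begin{lemma}
\label{lem:growth}
Let $E(x,u)$ be a continuous family of invertible matrices, and let $E_\omega$ be its product along a loop. Let $\{0\}=W_0\subset\dots\subset W_\ell=W$ be a maximal chain of subspaces of $W$ that are invariant under every $E_\omega$. Suppose no $E_\omega$ is unstable on $W$. Then, along every $R$-bounded nominal trajectory from $\bar x$, the matrices $E_j=E(x_j,u_j)$ satisfy
\[
\norm{E_{t-1}\cdots E_0|_W}\le K_R(t+1)^{\ell-1}.
\]
If $W$ is the whole space, the trajectory may start anywhere.
\end{lemma}

\begin{proof}
The loop matrices act irreducibly on each quotient $W_i/W_{i-1}$. By Lemma~\ref{lem:trace}, these actions are uniformly bounded.

For $\norm{x}\le R$, let $F_x$ and $B_x$ be the products of $E$ along the paths from $\bar x$ to $x$ and from $x$ to $\bar x$ given by Assumption~\ref{as:control}. These paths have bounded length and lie in a fixed compact set. So $F_x$, $B_x$, and their inverses have norm at most $K_R$. Put $Q_j=B_{x_{j+1}}E_jB_{x_j}^{-1}$, so that $\norm{Q_j}\le K_R$. For $s<t$,
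\[
Q_{t-1}\cdots Q_s=\big(B_{x_t}E_{t-1}\cdots E_sF_{x_s}\big)\big(B_{x_s}F_{x_s}\big)^{-1}.
\]
Both expressions in parentheses are loop matrices, and the second has a bounded inverse. Therefore the $Q_j$ are block triangular on $W$, and every product of consecutive $Q_j$ has diagonal blocks of norm at most $K_R$.

Expand $Q_{t-1}\cdots Q_0$ in blocks. Each term contains at most $\ell-1$ off-diagonal factors, separated by diagonal blocks of consecutive products. So each term is bounded, and there are $O((t+1)^{\ell-1})$ terms. Finally, $E_{t-1}\cdots E_0=B_{x_t}^{-1}Q_{t-1}\cdots Q_0B_{x_0}$, and $B_{x_0}$ preserves $W$ in both cases of the statement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
We distinguish two cases.

\paragraph{Case 1.} No $J_\omega$ is unstable on $V(\Delta)$. Define
\[
E(x,u)=\begin{bmatrix}J(x,u)&\Delta\phi(x,u)\\0&1\end{bmatrix},\qquad W=\big(V(\Delta)\times\{0\}\big)+\RR\,(\bar s(\Delta),1).
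\]
A loop maps $(\bar s(\Delta),1)$ to $(\bar s(\Delta)+D_\omega(\Delta),1)$. So $W$ is invariant, and the eigenvalues of $E_\omega$ on $W$ are $1$ and those of $J_\omega$ on $V(\Delta)$. We have $\dim W\le d+1$ and $(s_t,1)=E_{t-1}\cdots E_0(\bar s(\Delta),1)$. Lemma~\ref{lem:growth} gives $\norm{s_t}\le K_{R,\Delta}(t+1)^d$. In particular, $\Delta$ is not amplified.

\paragraph{Case 2.} Some $J_{\omega'}$ is unstable on $V(\Delta)$. Then it is unstable on one of the irreducible quotients of a maximal invariant chain in $V(\Delta)$. Since $J_0$ is invertible, the matrices $J_{\omega'}^nJ_0^{2d}$ are unbounded on that quotient. By Lemma~\ref{lem:trace}, there are $n$ and a loop $\beta$ for which $J_\beta J_{\omega'}^nJ_0^{2d}$ has a trace of modulus greater than $d$ on the quotient. This matrix is $J_\omega$ for a loop $\omega$ that begins with $2d$ rest inputs, and it is unstable on $V(\Delta)$.

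Its projection $P$ therefore does not vanish on $V(\Delta)$, so $PD_\kappa(\Delta)\ne0$ for some loop $\kappa$. This vector equals $M_{\kappa,\omega}(\Delta)-M_{\emptyset,\omega}(\Delta)$. Replacing $\kappa$ by the empty loop if necessary, we get $M_{\kappa,\omega}(\Delta)\ne0$. Let $z_j$ be the value of $s-\bar s(\Delta)$ after $\kappa$ and $j$ passes of $\omega$. Then
\[
Pz_j+(U-I)^{-1}PD_\omega(\Delta)=U^jM_{\kappa,\omega}(\Delta),
\]
which grows exponentially. So $\Delta$ is amplified.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:irreducible}]
Suppose no $J_\omega$ is unstable. Lemma~\ref{lem:growth}, with $E=J$, $W=\RR^d$, and $\ell=1$, bounds all products of consecutive Jacobians. In particular, no periodic trajectory is unstable.

Suppose instead that some $J_\omega$ is unstable. Repeating $\omega$ gives an unstable periodic trajectory. Nondegeneracy gives $V(\Delta)=\RR^d$ for all $\Delta\ne0$, so Case 2 above applies to every nonzero direction.
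\end{proof}

\section{Two Further Lower Bounds}
\label{app:lower}

\paragraph{Adaptivity is necessary.} Example~\ref{ex:intro}, with nominal value $a=0$, satisfies the hypotheses of Theorem~\ref{thm:random}(a). Its Jacobian lies in $[1/2,3/2]$, the equilibrium $\pi$ is unstable, and the loop $0\to\pi\to0$ has $D_\omega(1)=2$.

Let $x_0=0$ and $a\in[-r,r]$. Suppose the inputs, possibly random, are chosen without looking at the outputs. For fixed inputs the state $x_t(a)$ is nondecreasing in $a$, and $x_t(r)-x_t(-r)\le(1+2r)t\le3t$. Take a grid $a^{(0)}<\dots<a^{(M)}$ in $[-r,r]$ with spacing $3\eps$ and $M=\lfloor2r/(3\eps)\rfloor$. The total variation distance between the laws of the data at $a^{(i)}$ and $a^{(i+1)}$ is at most
\[
\frac1\sigma\,\mathbb E\sum_{t\le T}\big(x_t(a^{(i+1)})-x_t(a^{(i)})\big).
\]
The sum of these bounds over $i$ telescopes and is at most $3T^2/\sigma$. If an estimator is $\eps$-accurate with probability $0.9$ for every $a$, then each distance is at least $0.8$. For $\eps\le r/3$ this gives $T\ge c\sqrt{\sigma r/\eps}$.

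\paragraph{The process noise term is necessary.} Let $w_t$ have density $b_w^{-d}\psi(w/b_w)^2$, where $\psi\ge0$ is smooth, is supported in the unit ball, and satisfies $\int\psi^2=1$. Reveal the exact states, and stop the method if the trajectory ceases to be $R$-bounded. Two matrices at distance $3\eps$ shift each transition law by at most $K_R\eps$. The Hellinger affinity of each transition is therefore at least $1-K_R\eps^2/b_w^2$, and that of the whole trajectory is at least $1-K_RT\eps^2/b_w^2$. Telling the two matrices apart with probability $0.9$ requires $T\ge c_Rb_w^2/\eps^2$.

\section{Refinement of Assumption~\ref{as:initial}}
\label{app:refine}

\begin{prop}
\label{prop:cold}
Let $\Kcal\subset A_0+\Dcal$ be compact, and let $\phi$ be bounded whenever the input is. Suppose that:
\begin{itemize}
\item each $A\in\Kcal$, taken as the nominal model, satisfies the hypotheses of Theorem~\ref{thm:random}(a), with the same rest input $\bar u$;
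\item for each $A\in\Kcal$, the rest state $\bar x(A)$ attracts every state under $\bar u$;
\item any two distinct models in $\Kcal$, started at rest, have different noise-free outputs for some input sequence.
\end{itemize}
Then there are $b_0,K>0$ and a method that achieves accuracy $\eps\le1/10$ with probability $1-\delta$ in the number of steps \eqref{eq:complexity}, for every $\Astar\in\Kcal$, every $x_0$, and every $b_w\le b_0$.
\end{prop}

\begin{proof}
Each model has a unique equilibrium under $\bar u$, so $\bar x(A)$ is continuous by the implicit function theorem. Cover $\Kcal$ by finitely many relatively open sets
\[
U_i=\{A\in\Kcal:\norm{A-A_i}<r_i,\ \norm{\bar x(A)-\bar x(A_i)}<r_i/2\},
\]
where $r_i$ is the radius given by Theorem~\ref{thm:random}(a) at $A_i$. Choose $\gamma_1>0$ so that every ball of radius $\gamma_1$ in $\Kcal$ lies in some $U_i$. The pairs of models at distance at least $\gamma_1$ form a compact set. Hence finitely many input sequences separate all such pairs by a margin $\gamma_2>0$ in some output coordinate.

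After one rest input, the state lies in a fixed compact set. From each point of this set, each model enters the region where Lemma~\ref{lem:local}(i) applies. By continuity and compactness, for every $\gamma_3>0$ there are $L_0$ and $b_0\le\min_ir_i$ such that $L_0$ rest inputs bring any state within $\gamma_3$ of $\bar x(\Astar)$ whenever $b_w\le b_0$. Take $\gamma_3\le\min_ir_i/2$ and $b_0$ so small that, after such a rest, the separating sequences produce values of $Cx_t$ within $\gamma_2/8$ of the noise-free ones.

Repeat each separating sequence $K(1+\sigma^2)\log(1/\delta)$ times, resting before each repetition. With probability at least $1-\delta/2$, all averaged outputs are within $\gamma_2/4$ of their noise-free values. The model in $\Kcal$ that best fits them in the maximum norm is then within $\gamma_1$ of $\Astar$. This identifies an index $i$ with $\Astar\in U_i$. After $L_0$ further rest inputs, Assumption~\ref{as:initial} holds with nominal model $A_i$. We output $A_i$ if $\eps\ge r_i$, and otherwise run Algorithm~\ref{alg:stages} with failure probability $\delta/2$.
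\end{proof}

Proposition~\ref{prop:cold} applies to Example~\ref{ex:rnn} with a single measured neuron, for any compact set of invertible, unstable weight matrices with strongly connected graphs. Only the last hypothesis remains to be checked. Suppose neuron $i$ responds identically to all input sequences under $W$ and $W'$, at all times $t\ge1$. Varying one input to neuron $j$ and observing neuron $i$ two steps later gives an identity
\[
W_{ij}\tanh(b+u)=W'_{ij}\tanh(b'+u)+\mathrm{const}\qquad\text{for all }u\in\RR,
\]
where $b+u$ and $b'+u$ are the states of neuron $j$ in the two networks. Hence $W_{ij}=W'_{ij}$, and $b=b'$ whenever $W_{ij}\ne0$. So every neuron that feeds neuron $i$ also responds identically, and strong connectivity gives $W=W'$.

\end{document}
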